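\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\x}{{\bf x}}
\newcommand{\V}{{\bf V}}
\newcommand{\calU}{{\mathcal U}}
\newcommand{\calB}{{\mathcal B}}
\newcommand{\calD}{{\mathcal D}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calH}{{\mathcal H}}
\newcommand{\mb}{{\sf b}}
\newcommand{\mc}{{\sf c}}
\newcommand{\dav}[1]{\left\langle\!\left\langle #1\right\rangle\!\right\rangle}

\begin{document}

\title{Limits of the point-sink description of competing synapses in a 2D interfacial diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synapses that share a patch of membrane compete for the receptors diffusing in it. In Bressloff's interfacial diffusion model, matched asymptotics reduces this competition to a linear system, in which each circular synapse is a point sink with a single resistance. In this paper we determine how densely synapses can be packed before this steady-state description, or any other built from the same data, fails. We take the synapses to have radius $\epsilon$ and to be centered in disjoint discs of membrane of radius $\epsilon/\delta$, where $\delta$ is small and $\epsilon\le\delta^{200}$. We first prove that in a fixed bounded domain, for any number of synapses, the logarithm of every receptor number is predicted to within $O(\delta^2|\log\epsilon|)$, and the summed error in the receptor fluxes is $O(\delta^2|\log\epsilon|^{1/2})$. We then construct pairs of configurations in a square that have the same linear system and attain these orders, the second until it saturates. The second pair mixes strongly and weakly absorbing synapses. When $\delta\to0$ and $\delta^4|\log\epsilon|\to\infty$, its two members keep almost all of their synaptic receptors in disjoint sets of synapses. The worst-case critical spacing is thus $\epsilon|\log\epsilon|^{1/2}$ for individual synapses and $\epsilon|\log\epsilon|^{1/4}$ for the overall distribution.
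\end{abstract}

\section{Introduction}

The strength of a synapse depends on how many neurotransmitter receptors it holds, and these receptors are continually exchanged with the surrounding membrane by diffusion \cite{Choquet}. Neighboring synapses therefore draw on a common supply. Bressloff \cite{Bressloff} introduced a two-dimensional (2D) model of this process, in which an inhibitory synapse is a disc with its own diffusivity and rate of endocytosis, enclosed by a biased semi-permeable interface. For a fixed number $N$ of synapses with radii $O(\epsilon)$ and separations $O(1)$, he derived an $N\times N$ linear system for the steady-state receptor numbers. It sums all powers of $\nu=-1/\log\epsilon$. Each synapse enters through its position, its size and one resistance $\Psi_j$, and different synapses are coupled by a Green's function.

Reductions of this kind go back to Foldy \cite{Foldy}. The summation of logarithms in 2D is due to Ward, Henshaw and Keller \cite{Ward}, and was applied to membrane traps in Ref.~\cite{Coombs}. The closest rigorous work that we know of for many traps concerns perfect absorbers in 3D. Maz'ya and Movchan \cite{Mazya} showed that the linear system is solvable when the spacing $d$ exceeds a large multiple of $\epsilon$, and that it approximates the concentration uniformly when $\epsilon\ll d^{7/4}$. H\"ofer and Vel\'azquez \cite{Hofer} analyzed screening and the convergence of the related method of reflections at bounded capacity density. These results control the concentration field. For synapses one wants the flux into each separate trap, with a small relative error, even when the density of traps makes that flux very small.

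In this paper we find the range of validity of the reduced system for these quantities. Suppose that the synapses have radius $\epsilon$ and are centered in disjoint discs of radius $\epsilon/\delta$ inside a fixed bounded domain. Let $\delta$ be small and $\epsilon\le\delta^{200}$. There are three main results.

(i) For any number of synapses and any synaptic parameters, the reduced system gives the logarithm of every receptor number to within $O(\delta^2/\nu)$. The sum of the absolute errors in the fluxes is $O(\delta^2/\sqrt\nu)$.

(ii) In a square there are two configurations with identical reduced systems for which the logarithm of some receptor number differs by at least a constant times $\delta^2/\nu$. Their synaptic parameters obey the scaling of Ref.~\cite{Bressloff}.

(iii) If weakly absorbing synapses are also allowed, there are two configurations with identical reduced systems whose fluxes differ in total by at least a constant times $\min\{1,\delta^2/\sqrt\nu\}$. When $\delta\to0$ and $\delta^2/\sqrt\nu\to\infty$, they can be chosen to hold almost all of their synaptic receptors in disjoint sets of synapses.

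The assumption of $O(1)$ separation can therefore be relaxed to $d\gg\epsilon\nu^{-1/2}$ for individual synapses, and to $d\gg\epsilon\nu^{-1/4}$ for the overall distribution. In the worst case, no formula that uses the same data can go further.

Several classical ideas are used. Result (ii) amplifies the dipole correction to an effective diffusivity \cite{Rayleigh,Hasselman}. Result (iii) is modeled on the singular elliptic measures of Refs.~\cite{Modica,CFK}, and its square root reflects the square-function condition of Ref.~\cite{FKP}. Those works allow the diffusion coefficient to be prescribed freely, whereas we must produce the effect with finitely many equal discs and leave the reduced system unchanged. We detect it with the complex Riesz product of Salem and Zygmund \cite{Salem}. The proof of (i) uses entropy estimates in the tradition of Nash \cite{Nash}.

The paper is organized as follows. In section 2 we recall the model and its reduction. In section 3 we rewrite both as resistor networks and prove (i), allowing unequal radii. The examples (ii) and (iii) are constructed in sections 4 and 5. Estimates for Bessel functions are collected in the appendix.

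\section{Interfacial diffusion model}

\subsection{Steady-state equations}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain containing synapses $\calU_j=\{|\x-\x_j|<\rho_j\}$, $j=1,\ldots,N$. We choose units in which the extrasynaptic diffusivity and the extrasynaptic rates of endocytosis and exocytosis are all one. The steady-state equations of Ref.~\cite{Bressloff} are
\begin{subequations}\label{model}
\begin{align}
&\nabla^2u-u=-1\ \text{ in }\Omega\setminus\textstyle\bigcup_j\overline{\calU}_j,\qquad \partial_nu=0\ \text{ on }\partial\Omega,\\
&D_j\nabla^2u_j-\gamma_ju_j=0\ \text{ in }\calU_j,\\
&\partial_\rho u=D_j\partial_\rho u_j=\kappa_j[(1-\alpha_j)u-\alpha_ju_j]\ \text{ on }\partial\calU_j .
\end{align}
\end{subequations}
Here $(\rho,\theta)$ are polar coordinates about $\x_j$. The diffusivity $D_j$, rate of endocytosis $\gamma_j$ and permeability $\kappa_j$ are positive, and $\alpha_j\in(0,1)$ is the directional bias. In the variables $u$ and $\alpha_ju_j/(1-\alpha_j)$, these are the Euler--Lagrange equations of a coercive quadratic functional, so the solution exists and is unique. The number of receptors in the $j$th synapse and the flux into it are
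\[
r_j=\int_{\calU_j}u_j\,d\x,\qquad q_j=\gamma_jr_j .
\]

Let $\widehat u_n(\rho)$ be the angular Fourier coefficients of $u$ about $\x_j$. Set $F_n(z)=zI_n'(z)/I_n(z)$, where $I_n$ is the modified Bessel function. Solving inside the synapse gives
\begin{equation}\label{robin}
\widehat u_n(\rho_j)=\Psi_{j,n}\,\rho_j\widehat u_n'(\rho_j),\qquad
\Psi_{j,n}=\frac1{(1-\alpha_j)\kappa_j\rho_j}+\frac{\alpha_j}{(1-\alpha_j)D_jF_{|n|}(z_j)},
\end{equation}
with $z_j=\rho_j\sqrt{\gamma_j/D_j}$. We write $\Psi_j=\Psi_{j,0}$.

\subsection{The reduced system}

Let $G(\x,\x')=-(2\pi)^{-1}\log|\x-\x'|+G_{\rm reg}(\x,\x')$ be the Neumann Green's function of $1-\nabla^2$ in $\Omega$. The matched asymptotic approximation is $\widetilde u=1-\sum_i\widetilde q_iG(\cdot,\x_i)$ and $\widetilde r_j=\widetilde q_j/\gamma_j$, where
\begin{equation}\label{reduced}
\left[\frac{\Psi_j-\log\rho_j}{2\pi}+G_{\rm reg}(\x_j,\x_j)\right]\widetilde q_j+\sum_{i\ne j}G(\x_j,\x_i)\widetilde q_i=1 .
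\end{equation}
This is the matching condition in section 4 of Ref.~\cite{Bressloff}, with $\widetilde q_j=2\pi\nu{\mathcal A}_j$. We have retained the term $\log(\rho_j/\epsilon)$ from the singularity condition there. We have also retained the factor $1-\alpha_j$, which is $1+O(\epsilon^2)$ under the scaling used there, namely
\begin{equation}\label{scaling}
\rho_j\asymp\epsilon,\quad D_j\asymp\epsilon^2,\quad\alpha_j\asymp\epsilon^2,\quad\kappa_j\asymp\epsilon^{-1},\quad\gamma_j\asymp1 .
\end{equation}

We do not assume (\ref{scaling}). We call a configuration {\em $\delta$-separated} if the discs $|\x-\x_j|<\rho_j/\delta$ are disjoint and contained in $\Omega$, and $\rho_j^2\log(1/\delta)\le\delta^2$ for all $j$. Throughout, $\delta$ is smaller than a sufficiently small absolute constant $\delta_0$, and
\[
\phi=\delta^2,\qquad L=\log(1/2\delta).
\]
Thus $\phi$ bounds the local area fraction of synapses. From now on the constants $C$, and those implied by $O(\cdot)$ and $\asymp$, are absolute unless we say otherwise.

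\subsection{Configurations with the same reduced system}

We call two configurations {\em twins} if they have the same $\Omega$ and the same $\x_j,\rho_j,D_j,\gamma_j,\Psi_j$ for every $j$. A prediction made from these data is the same for both twins. For at least one of them, its error is therefore at least half of the difference between them.

Twins exist because $\Psi_j$ does not record how the resistance is divided between the interface and the interior. Fix $\rho_j,D_j,\gamma_j$. Then $\Psi_{j,n}=A+B/F_{|n|}(z_j)$, and $(A,B)$ ranges over all pairs of positive numbers as $\kappa_j$ and $\alpha_j$ vary. Since $F_0(z)\le z^2/2$ and $F_1(z)\ge1$, we can realize any positive pair $(\Psi_j,\Psi_{j,1})$ with
\begin{equation}\label{realize}
1<\Psi_j/\Psi_{j,1}<2/z_j^2 .
\end{equation}
We say that a synapse has {\em type $+$} if $\Psi_{j,1}=1/2$, and {\em type $-$} if $\Psi_{j,1}=2$.

\section{Error bounds for multiple synapses in a bounded domain}

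\subsection{Inner solution}

Consider a $\delta$-separated configuration. Let $B_j$ be the disc of radius $R_j=\rho_j/2\delta$ about $\x_j$, let $\Gamma_j=\partial B_j$, and let $\overline v_j$ denote the mean of a function $v$ over $\Gamma_j$. We eliminate the interior of $B_j$ exactly, in both the full and the reduced model.

Let $P$ and $Q$ solve $f''+f'/\rho=f$ with
\[
P(\rho_j)=\Psi_j,\quad\rho_jP'(\rho_j)=1,\qquad Q(\rho_j)=1,\quad Q'(\rho_j)=0 .
\]
By (\ref{robin}), $\widehat u_0=1-Q+q_jP/2\pi$. Evaluating this at $R_j$ and using the Wronskian $\rho(P'Q-PQ')=1$, we obtain
\begin{equation}\label{cell}
q_j=c_j\overline u_j+e_j,\qquad 2\pi R_j\widehat u_0'(R_j)=c_j\overline u_j+b_j(\overline u_j-1),
\end{equation}
where
\begin{equation}\label{cbe}
c_j=\frac{2\pi}{P(R_j)},\quad b_j=c_j[R_jP'(R_j)-1],\quad e_j=c_j[Q(R_j)-1].
\end{equation}
For $n\neq0$, condition (\ref{robin}) gives a relation $R_j\widehat u_n'(R_j)=\lambda_{j,n}\widehat u_n(R_j)$.

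Equation (\ref{reduced}) says that $\widetilde u=(\widetilde q_j/2\pi)[\Psi_j+\log(\rho/\rho_j)]+o(1)$ as $\rho\to0$. Hence any solution of the reduced system satisfies (\ref{cell}) and (\ref{cbe}) with tildes. Here $\widetilde Q=I_0$, and $\widetilde P$ is the solution that equals $\Psi_j+\log(\rho/\rho_j)+o(1)$ at the origin. The other modes of $\widetilde u$ are regular, so that $\widetilde\lambda_{j,n}=F_{|n|}(R_j)$. We show in the appendix that
\begin{subequations}\label{est}
\begin{align}
&c_j\asymp(\Psi_j+L)^{-1},\qquad b_j\asymp R_j^2,\qquad e_j\asymp c_jR_j^2,\\
&\widetilde c_j/c_j=1+O(\phi),\quad\widetilde b_j/b_j=1+O(\phi),\quad\widetilde e_j/e_j=1+O(\phi L),\\
&\widetilde\lambda_{j,n}=|n|+\frac{R_j^2}{2|n|}+O(R_j^2/n^2),\qquad|\lambda_{j,n}-\widetilde\lambda_{j,n}|\le C|n|(4\phi)^{|n|},\\
&\lambda_{j,1}-\widetilde\lambda_{j,1}=8\phi\,\frac{1-\Psi_{j,1}}{1+\Psi_{j,1}}+O(\phi^2+\phi R_j).
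\end{align}
\end{subequations}
Note that $R_j^2$, $b_j$ and $c_j$ are all $O(1/L)$, and hence less than one.

\subsection{The outer problem as a resistor network}

Let $\Omega'=\Omega\setminus\bigcup_j\overline B_j$. Let $\mc$ be the measure that spreads mass $c_j$ uniformly over each $\Gamma_j$. Let $\mb$ be area measure on $\Omega'$ together with mass $b_j$ spread uniformly over each $\Gamma_j$. Their total masses satisfy $|\mc|\le N$ and $|\mb|\le C|\Omega|$. Introduce the kernels
\[
J_j(\theta)=\frac{2\pi}{1-\cos\theta}-2\pi\sum_{n\ne0}(\lambda_{j,n}-|n|)e^{in\theta}-b_j-c_j .
\]
The mean of $(1-\cos n\theta)/(1-\cos\theta)$ is $|n|$, so the mean of $J_j(\theta)(1-\cos n\theta)$ is $2\pi\lambda_{j,n}-b_j-c_j$ for $n\ne0$. Write $v,v'$ for the values of $v$ at two points $\theta,\theta'$ of $\Gamma_j$, and $\dav{\cdot}_j$ for the mean over both points. Define
\[
\calD(v,\zeta)=\int_{\Omega'}\nabla v\cdot\nabla\zeta\,d\x+\frac12\sum_j\dav{J_j(\theta-\theta')(v-v')(\zeta-\zeta')}_j .
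\]
Green's formula and the relations of section 3.1 show that
\begin{equation}\label{net}
\calD(u,\zeta)+\int u\zeta\,d\mc+\int(u-1)\zeta\,d\mb=0\quad\text{for all }\zeta\in H^1(\Omega').
\end{equation}
The function $\widetilde u$ satisfies the same equation with tildes.

We have $\sum_{n\ne0}e^{in\theta}/|n|=-\log(2-2\cos\theta)$. It follows from (\ref{est}) that $J_j$ and $\widetilde J_j$ both equal $[2\pi+O(1/L)]/(1-\cos\theta)$, and that
\begin{equation}\label{Jpos}
J_j\ge1,\qquad\widetilde J_j\ge1,\qquad|J_j-\widetilde J_j|\le C\phi .
\end{equation}
Both problems are therefore networks with positive conductances, and they are coercive on $H^1(\Omega')$. They obey the comparison principle, since $\calD(v,v_+)\ge\calD(v_+,v_+)$ for the positive part $v_+$ of $v$. In particular,
\[
0<\min_j\frac{b_j}{b_j+c_j}\le u\le1 .
\]
A solution of the homogeneous version of (\ref{reduced}) gives a solution of the homogeneous network problem, with $\widetilde q_j$ equal to $\widetilde c_j$ times its mean over $\Gamma_j$. It must vanish. Hence (\ref{reduced}) is uniquely solvable, and $\widetilde q_j>0$ by (\ref{cell}).

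We will use one inequality repeatedly. Let $v,w\in H^1\cap L^\infty$ with $w\ge0$, and let $\Phi$ be smooth and convex on a closed interval containing the range of $v$. Write $\Phi_1$ for its derivative, and put $\Delta(s,t)=\Phi(s)-\Phi(t)-\Phi_1(t)(s-t)\ge0$. In the expression $\calD(v,w\Phi_1(v))-\calD(w,\Phi(v))$, the gradient terms combine to $w\Phi''(v)|\nabla v|^2\ge0$. Collecting the coefficients of $w$ and $w'$ in the remaining terms and using $J_j\geq1$ gives
\begin{equation}\label{convex}
\calD(v,w\Phi_1(v))-\calD(w,\Phi(v))\ge\frac12\sum_j\dav{w\Delta(v',v)+w'\Delta(v,v')}_j .
\end{equation}
For $\Phi(t)=t\log(t/M)-t$, with any $M>0$, we have $\Delta(s,t)\ge(\sqrt s-\sqrt t)^2\ge(s-t)^2/[2(s+t)]$. The right-hand side of (\ref{convex}) is then at least $\frac14I(v;w)$, where
\[
I(v;w)=\sum_j\dav{\frac{(w+w')(v-v')^2}{v+v'}}_j
\]
and $0/0$ is read as zero.

\subsection{Comparison of the full and reduced models}

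Interpolate linearly, with parameter $t\in[0,1]$, between $(\widetilde J_j,\widetilde b_j,\widetilde c_j)$ and $(J_j,b_j,c_j)$. In this subsection the symbols without tildes refer to the interpolated problem (\ref{net}). Set $p_j=c_j\overline u_j$ and $p=\sum_jp_j$. Taking $\zeta=1$ gives $p=\int(1-u)d\mb\le|\mb|$.

Let $\xi$ take a constant value $\xi_j\in[-1,1]$ on each $\Gamma_j$, and let $\psi$ solve the adjoint problem
\begin{equation}\label{adj}
\calD(\psi,\zeta)+\int(\psi-\xi)\zeta\,d\mc+\int\psi\zeta\,d\mb=0 .
\end{equation}
Then $|\psi|\le1$ and $\sum_j\xi_jp_j=\int\psi\,d\mb$. Differentiating (\ref{net}) in $t$ and testing with $\psi$ yields
\[
\frac d{dt}\sum_j\xi_jp_j=-\dot\calD(u,\psi)+\int u(\xi-\psi)\,d\dot\mc+\int(1-u)\psi\,d\dot\mb .
\]
By (\ref{est}b) and (\ref{Jpos}),
\begin{equation}\label{deriv}
\Big|\sum_j\xi_j\dot p_j\Big|\le C\phi\Big[\mathcal X+\int u|\xi-\psi|\,d\mc+\int(1-u)|\psi|\,d\mb\Big],
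\end{equation}
where $\mathcal X=\sum_j\dav{|u-u'||\psi-\psi'|}_j$.
\medskip

\noindent{\em Summed error.} The two integrals in (\ref{deriv}) add up to at most $3p$. Apply (\ref{convex}) with $\Phi(t)=t^2$ and $(v,w)=(\psi,u)$, and evaluate its left-hand side using (\ref{net}) and (\ref{adj}). This gives
\[
\frac12\sum_j\dav{(u+u')(\psi-\psi')^2}_j\le\int u(2\xi\psi-\psi^2)\,d\mc-\int(1+u)\psi^2d\mb\le p .
\]
Hence $\mathcal X^2\le p\,I(u;1)$ by the Cauchy--Schwarz inequality. Next take $\Phi(t)=t\log t-t$ and $(v,w)=(u,1)$. Jensen's inequality gives
\[
\tfrac14I(u;1)\le\calD(u,\log u)\le\int u\log(1/u)\,d\mc\le p\log(N/p).
\]
We also have, directly from the definition, $I(u;1)\le4\sum_j\overline u_j\le4p/\min_jc_j$. The function $p\log(e+N/p)$ increases with $p$, and $p\le C|\Omega|$. Choosing $\xi_j={\rm sgn}\,\dot p_j$, we conclude that
\begin{equation}\label{sumdot}
\sum_j|\dot p_j|\le C\phi|\Omega|\sqrt{\mathcal L},\qquad
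\mathcal L=\min\Big\{\log\Big(2+\frac N{|\Omega|}\Big),\ L+\max_j\Psi_j\Big\}.
\end{equation}
\medskip

\noindent{\em A single synapse.} We first show that
\begin{equation}\label{floor}
\overline u_j\ge R_j^2/C .
\end{equation}
On $[R_j,2R_j]$ the angular mean $U$ of $u$ satisfies $(\rho U')'=\rho(U-1)\le0$, with $R_jU'(R_j)\le\overline u_j$. Thus $U\le2\overline u_j$ there. If $\overline u_j\le1/4$, it follows that $\rho U'\le\overline u_j-(\rho^2-R_j^2)/4$. Integrating once more and using $U(2R_j)\ge0$ proves (\ref{floor}).

Now take $\xi=1$ on $\Gamma_j$ and $\xi=0$ on the other circles. Then $\int\psi\,d\mb=p_j$, and $0\le\psi\le c_j/(b_j+c_j)$ by comparison. Inequality (\ref{convex}) with $\Phi(t)=t\log t-t$ and $(v,w)=(u,\psi)$ becomes
\[
\tfrac14I(u;\psi)\le\int\xi u\log(e/u)\,d\mc-\int u\psi\,d\mc+\int\psi(\log u-u)\,d\mb .
\]
The last term is negative, so Jensen's inequality gives
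\begin{equation}\label{ent1}
\tfrac14I(u;\psi)+\int u\psi\,d\mc\le p_j\log(e/\overline u_j).
\end{equation}

Next take $\Phi(t)=t\log(t/M)-t$ with $M=c_j/b_j$, and $(v,w)=(\psi+\eta,u)$ with $\eta>0$ small. Then $\Phi_1(v)\le0$ and $\Phi(v)\le\psi\Phi_1(v)$. The left-hand side of (\ref{convex}) equals
\[
\int u[\Phi(v)-\psi\Phi_1(v)]\,d(\mb+\mc)+\int\xi u\Phi_1(v)\,d\mc-\int\Phi(v)\,d\mb ,
\]
which is at most $-\int\Phi(v)d\mb$. Letting $\eta\to0$ and using Fatou's lemma and Jensen's inequality, we find
\begin{equation}\label{ent2}
\tfrac14I(\psi;u)\le\int\psi\log\frac{eM}\psi\,d\mb\le p_j\log\frac{e|\mb|}{b_j\overline u_j}.
\end{equation}
Since $\mathcal X^2\le I(u;\psi)I(\psi;u)$, equations (\ref{deriv}) and (\ref{floor})--(\ref{ent2}) imply
\begin{equation}\label{onedot}
|\dot p_j|\le C\phi\,p_j\log\frac{1+|\Omega|}{\rho_j}.
\end{equation}

It remains to integrate (\ref{sumdot}) and (\ref{onedot}) over $t$ and to add the terms $e_j$ in (\ref{cell}). By (\ref{est}), $|\log(\widetilde e_j/e_j)|\le C\phi\log(1/\rho_j)$ and $\sum_j|e_j-\widetilde e_j|\le C\phi\sum_jR_j^2\le C\phi|\Omega|$. We have proved the following.

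\begin{theorem}\label{upper}
For every $\delta$-separated configuration with $\delta\le\delta_0$, the reduced system (\ref{reduced}) has a unique solution. This solution is positive and satisfies
\begin{align}
\Big|\log\frac{r_j}{\widetilde r_j}\Big|&\le C\delta^2\log\frac{1+|\Omega|}{\rho_j},\quad j=1,\ldots,N,\label{up1}\\
\frac1{|\Omega|}\sum_j|q_j-\widetilde q_j|&\le C\delta^2\sqrt{\mathcal L},\label{up2}
\end{align}
with $\mathcal L$ as in (\ref{sumdot}).
\end{theorem}

\noindent We note three consequences.
\medskip

\noindent(a) If all radii equal $\epsilon$, then $N\le|\Omega|/\epsilon^2$. For fixed $\Omega$ the two bounds are $O(\delta^2/\nu)$ and $O(\delta^2/\sqrt\nu)$.
\medskip

\noindent(b) For fixed centers and radii of order $\epsilon$, we can take $\delta^2$ to be a multiple of $\epsilon^2|\log\epsilon|$. In the setting of Ref.~\cite{Bressloff}, system (\ref{reduced}) therefore has relative error at most of order $\epsilon^2\log^2\epsilon$.
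\medskip

\noindent(c) Under the scaling (\ref{scaling}) the $\Psi_j$ are bounded, so (\ref{up2}) is small with $\delta$, uniformly in $\epsilon$. A summed error of order one requires synapses with large $\Psi_j$.

\section{Example with a periodic array}

In this section and the next, $\Omega$ is a unit square, all radii equal $\epsilon$, and $\epsilon\le\delta^{200}$. After decreasing $\delta$ by a factor of at most two, we can assume that $h=2\epsilon/\delta$ is a negative power of 2. This affects only constants. We then have $h\le\delta^{190}$ and $\log(1/h)\asymp\log(1/\epsilon)$.

Divide $\Omega$ into square cells of side $h$, and place synapses at the centers of some of them. The configuration is $\delta$-separated, with $R_j=h/4$. By (\ref{est}), a synapse of type $\pm$ has
\begin{equation}\label{lam}
\lambda_{j,n}/|n|=1+O(\phi),\qquad\lambda_{j,1}=1\pm\tfrac83\phi+O(\phi^2).
\end{equation}

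For the first example, we put a synapse in every cell of the upper half $y>1/2$, where $\x=(x,y)$. We take $\gamma_j=1$, $D_j=4\epsilon^2$ and $\Psi_j=3$. In configuration $\pm$, all synapses have type $\pm$. This is allowed by (\ref{realize}), since $z_j=1/2$, and the parameters obey (\ref{scaling}). The two configurations are twins, and all of their synapses have the same value $c_j=c\asymp1/L$.

\subsection{Screening length}

Use coordinates $(X,Y)$ in which a cell is the unit square centered at the origin. Drop the term involving $\mb$ from (\ref{net}), and extend the solution harmonically into the discs $B_j$. The contribution of one cell becomes
\[
a_0(v,\zeta)+c\,\overline v\,\overline\zeta,\qquad a_0(v,\zeta)=\int_{\rm cell}\nabla v\cdot\nabla\zeta+\calB(v,\zeta),
\]
where $\calB(v,\zeta)=\sum_{n\ne0}\beta_{|n|}\widehat v_n\widehat\zeta_{-n}$ and $\beta_n=2\pi(\lambda_{j,n}-n)-b_j$. The Fourier coefficients are taken on the circle of radius $1/4$. We regard $\calB$ as a variable in the Banach space with norm $\sup_n|\beta_n|/n$. For our two types, (\ref{lam}) gives
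\begin{equation}\label{BYY}
\|\calB_\pm\|\le C\phi,\qquad\calB_\pm(Y,Y)=\pm\frac\pi6\phi+O(\phi^2).
\end{equation}

We seek a solution on the infinite array of the form $\Theta=e^{-\mu Y}(1+\chi)$, where $\chi$ is periodic with mean zero. This requires
\begin{equation}\label{bloch}
a_0(\Theta,e^{\mu Y}\zeta)+c\,\overline\Theta\;\overline{e^{\mu Y}\zeta}=0\quad\text{for all periodic }\zeta\in H^1 .
\end{equation}
Treat $(\chi,c)$ as unknowns and $(\mu,\calB)$ as parameters. At the origin, the linearization sends $(\chi,c)$ to the functional $\zeta\mapsto\int\nabla\chi\cdot\nabla\zeta+c\overline\zeta$, and this map is an isomorphism. The implicit function theorem gives an analytic solution in a fixed neighborhood of the origin. It vanishes at $\mu=0$, and $c$ is even in $\mu$ by reflection. Hence
\[
c=\mu^2D_{\rm eff}(\mu,\calB)
\]
with $D_{\rm eff}$ analytic.

To evaluate $D_{\rm eff}$, write $\Theta=1-\mu(Y+\chi_1)+O(\mu^2)$. At first order, (\ref{bloch}) gives $a_0(Y+\chi_1,\zeta)=0$, so $\|\nabla\chi_1\|_2\le C\|\calB\|$. At second order, with $\zeta=1$, it gives
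\[
D_{\rm eff}(0,\calB)=a_0(Y+\chi_1,Y)=1+\calB(Y,Y)+O(\|\calB\|^2).
\]
For our small value of $c$ there are thus decay rates $\mu_\pm\in[\sqrt c/2,2\sqrt c]$ with $\mu_\pm^2D_{\rm eff}(\mu_\pm,\calB_\pm)=c$. Taking logarithms and subtracting,
\[
2\log\frac{\mu_-}{\mu_+}=(\calB_+-\calB_-)(Y,Y)+O\big((\sqrt c+\phi)\phi\big)+O(|\mu_+-\mu_-|).
\]
The last term is $O(\sqrt c\,|\log(\mu_-/\mu_+)|)$ and can be absorbed. Equation (\ref{BYY}) now gives
\begin{equation}\label{gap}
\mu_--\mu_+\asymp\phi\sqrt c .
\end{equation}
Each $\Theta$ is harmonic within distance $1/4$ of the horizontal grid lines, and $\|\chi\|_{H^1}=O(\mu)$. Interior estimates give $\Theta e^{\mu Y}=1+O(\mu)$ on these lines. By comparison, $\Theta$ is positive everywhere.

\subsection{Receptor numbers}

Fix one configuration and put $Y=(y-1/2)/h$. The synapses occupy the rows $i<Y<i+1$ with $0\le i<M=1/2h$. By uniqueness, $u$ is obtained from a single column by reflections, so it is periodic in $X$.

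Let $U(y)$ be the horizontal mean of $u$. Then $U'(1/2)=-\tanh(1/2)[1-U(1/2)]$. Moreover $U$ is concave and nonnegative up to $y=1/2+h/4$, which forces $U(1/2)\ge h/C$. In cell units $|\nabla^2u|\le h^2$ near $Y=0$, so Harnack's inequality gives $u\ge h/C$ on that line.

Let $v$ solve the problem without the $\mb$ term in $Y>0$, with $v=u$ on $Y=0$. Let $w$ be the doubly periodic solution of $\calD(w,\zeta)+\int w\zeta\,d\mc=\int\zeta\,d\mb$. By symmetry it satisfies the reflecting condition at $Y=M$. Comparison gives $0\le u-v\le w$, and testing on one cell with $\zeta=1$ gives $c\overline w\le Ch^2$. Therefore
\begin{equation}\label{qv}
q_j=c\overline v_j+O(h^2).
\end{equation}

The function $\Theta^*=\Theta(X,Y)+\Theta(X,2M-Y)$ is a positive solution of the same equation as $v$, including the condition at $Y=M$. Let $m_i$ and $M_i$ be the infimum and supremum of $v/\Theta^*$ over $Y\ge i$. By comparison they are attained on $Y=i$, and so $m_i\ge m_0\ge h/C$. Harnack's inequality on $Y=1$ gives $M_1\le Cm_1$. Applied on $Y=i+1$ to $v-m_i\Theta^*$ and $\Theta^*$, it gives $M_{i+1}-m_i\le C(m_{i+1}-m_i)$. It follows that
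\[
M_{i+1}-m_{i+1}\le\tau(M_i-m_i),\qquad M_i/m_i=1+O(\tau^i),
\]
with an absolute constant $\tau<1$.

Take $n=\lfloor\log(1/h)/(8\sqrt c)\rfloor$. For small $\delta$ we have $\tau^n\le h$, $e^{-2\mu n}\ge h^{1/2}$, $2n<M/2$ and $e^{-\mu M}\le h$. The mean of $\Theta^*$ over a circle in row $i\le2n$ is $e^{-\mu i}(1+O(h))$ times a constant of order one. In rows $n$ and $2n$, the main term of (\ref{qv}) is thus at least $ch^{3/2}/C$. Writing $q_{(i)}$ for the flux into a synapse of row $i$, we obtain
\[
\log\big(q^\pm_{(n)}/q^\pm_{(2n)}\big)=\mu_\pm n+O(h^{1/3}).
\]
By (\ref{gap}), these two quantities differ by at least $\phi\log(1/h)/C$. One of the two rows accounts for at least half of the difference, which proves the next result.

\begin{theorem}\label{single}
Let $\delta\le\delta_0$ and $\epsilon\le\delta^{200}$. In the unit square there are $\delta$-separated twins, with all radii equal to $\epsilon$ and parameters obeying (\ref{scaling}), such that
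\[
\max_j\big|\log(r_j^+/r_j^-)\big|\ge C^{-1}\delta^2\log(1/\epsilon).
\]
\end{theorem}

\noindent This matches (\ref{up1}). The synapses involved are strongly screened and hold a very small share of the receptors. In the next example the discrepancy involves most of the receptors.

\section{Example with layers on many scales}

Write $\Omega=(0,1)\times(-h,1-h)$ and give all synapses $D_j=\gamma_j=1/2$, so that $z_j=\epsilon$. Every cell of the bottom row $-h<y<0$ contains a {\em strong} synapse, with $\Psi_j=3$ and type $-$.

Let $\Lambda\ge8$ be a power of 2. No constant below depends on $\Lambda$. Let $\ell_1$ be a power of 2 in $[\phi^4/2,\phi^4]$, and set
\[
\ell_k=\ell_1\Lambda^{1-k},\qquad\omega_k=2\pi/\ell_k,\qquad S_k=\{\ell_k<y<2\ell_k\},\qquad1\le k\le K.
\]
Here $K$ is the largest integer with $\ell_K\ge h^{1/8}$. Since $\ell_1\ge h^{1/16}$,
\begin{equation}\label{K}
K\ge\frac{\log(1/\epsilon)}{C\log\Lambda}.
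\end{equation}
Every cell of the layers $S_k$ contains a {\em weak} synapse, with $\Psi_j=1/(2\epsilon^2)$. In configuration $\pm$, a synapse of $S_k$ with abscissa $x_j$ has type $\pm\,{\rm sgn}\cos\omega_kx_j$. These choices are allowed by (\ref{realize}), and the two configurations are twins. A weak synapse has $c_j\le Ch^2$ and $q_j\le Ch^2$, so the weak synapses together absorb a flux $O(\ell_1)$.

We will show that each layer biases the flux passing through it by a relative amount of order $\phi$, on its own length scale, and that these biases accumulate.

\subsection{Reduction to an absorbing line}

Fix one configuration. Let $u^*$ solve (\ref{net}) in $y>0$ with $u^*=0$ on $y=0$, and put $g(x)=\partial_yu^*(x,0)$. We have $0\le u^*\le1$, and there are no synapses in $0<y<\ell_K$. Hence $0\le g\le C/\ell_K$.

Extend $u^*$ by zero to the bottom row, and set $w=u-u^*$. With $\calE(v,\zeta)=\calD(v,\zeta)+\int v\zeta\,d(\mb+\mc)$, we have
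\begin{equation}\label{diff}
\calE(w,\zeta)=\int_0^1g(x)\zeta(x,0)\,dx+\int_{y<0}\zeta\,d\mb .
\end{equation}
The strong synapses have $c_j\asymp1/L$. The trace and Poincar\'e inequalities on the perforated bottom cells therefore give $\int w(x,0)^2dx\le ChL\,\calE(w,w)$. Taking $\zeta=w$ and using $|w|\le1$, we find $\calE(w,w)\le ChL/\ell_K^2$.

Now take $\zeta=f(x)$, with $|f|\le2$ and $|f'|\le C/\ell_K$. The part of $\calE(w,f)$ that comes from $\mc$ on the bottom row is $\int_{y<0}uf\,d\mc$. The rest of $\calE$ is a nonnegative form, whose value at $(f,f)$ is at most $C/\ell_K^2$. By the Cauchy--Schwarz inequality, it contributes $O(\sqrt{hL}/\ell_K^2)$ to (\ref{diff}). Replacing $f$ on $\Gamma_j$ by $f(x_j)$ costs $O(h/\ell_K)$. Including the terms $e_j$ and the weak synapses costs $O(\ell_1)$. All of these errors are $O(\phi^2)$, so
\begin{equation}\label{transfer}
\sum_jq_jf(x_j)=\int_0^1fg\,dx+O(\phi^2).
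\end{equation}

\subsection{The gradient within a layer}

Extend $u^*$ harmonically into the discs $B_j$ of the weak synapses. Let $\widehat u^*_n$ be its Fourier coefficients on $\Gamma_j$, and put $d_j=c_j\overline u^*_j+b_j(\overline u^*_j-1)=O(h^2)$. Define a vector field that vanishes outside these discs by
\[
\V=\nabla\sum_{n\ne0}\Big(\frac{\lambda_{j,n}}{|n|}-1\Big)\widehat u^*_n\Big(\frac\rho{R_j}\Big)^{|n|}e^{in\theta}+\frac{d_j}{2\pi R_j^2}(\x-\x_j)\quad\text{in }B_j .
\]
Using $\int_{B_j}(\x-\x_j)\cdot\nabla\zeta=2\pi R_j^2\overline\zeta_j-2\int_{B_j}\zeta$, we can rewrite the equation for $u^*$ as
\begin{equation}\label{div}
-\nabla\cdot(\nabla u^*+\V)=\Sigma,\qquad|\Sigma|\le C .
\end{equation}
Here $\Sigma=-d_j/\pi R_j^2$ in $B_j$ and $\Sigma=1-u^*$ elsewhere. In particular, $\int g\le C$. Orthogonality of the modes, equation (\ref{lam}) and the mean value property give
\begin{equation}\label{V}
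\|\V\|_{L^2(B_j)}\le C\phi\|\nabla u^*\|_{L^2(B_j)}+Ch^2,\qquad\int_{B_j}\V=(\lambda_{j,1}-1)\int_{B_j}\nabla u^* .
\end{equation}

Extend everything by reflection to have period 2 in $x$. Sums and integrals without limits are now taken over one period. Divide $S_k$ into squares $W$ of side $\ell_k$, aligned with the cells, and let $x_W$ be the abscissa of the center of $W$. The tent functions $\chi_W(x)=(1-|x-x_W|/\ell_k)_+$ form a partition of unity. For a function $v$ that vanishes on $y=0$, define the seminorm
\[
E_k(v)=\sum_{W\subset S_k}\Big\|\nabla v-\frac{{\bf e}_y}{\ell_k}\int\chi_W(x)\,\partial_yv(x,0)\,dx\Big\|_{L^2(W)} .
\]
Also set $A=\max_k\sum_{W\subset S_k}\|\V\|_{L^2(W)}$, so that $\|\V\|_{L^1(S_k)}\le A\ell_k$. We claim that
\begin{equation}\label{flat}
A\le C\phi,\qquad E_k(u^*)\le C\phi\quad\text{for all }k .
\end{equation}
It is essential that these bounds do not grow with $K$.

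Let $G_0$ be the Dirichlet Green's function of $-\nabla^2$ in the upper half-plane. For $1\le m\le K$ define
\[
v_m(\x)=-\int_{\mathbb R\times(\ell_m,2\ell_m)}\nabla_{\x'}G_0(\x,\x')\cdot\V(\x')\,d\x' .
\]
Put $v_0=u^*-\sum_{m\ge1}v_m$ and $g_m=\partial_yv_m(\cdot,0)$. Let $\calH f$ denote the bounded harmonic extension of a periodic function $f$. Since $\partial_yG_0$ on $y=0$ is the Poisson kernel,
\begin{equation}\label{dual}
\int fg_m\,dx=-\int_{S_m}\V\cdot\nabla\calH f\,d\x,\qquad m\ge1 .
\end{equation}

The function $v_0$ solves $-\nabla^2v_0=\Sigma$, vanishes on $y=0$, and is bounded by $C(1+A)$ on $y=1/2$. By boundary regularity \cite{GT}, its $C^{1,1/2}$ norm on $0\le y\le1/4$ is at most $C(1+A)$. Hence $E_k(v_0)\le C(1+A)\ell_1^{1/2}$.

For $m\ge1$, consider the contribution $v$ to $v_m$ from a single square $W'\subset S_m$, and let $n=\|\V\|_{L^2(W')}$. The energy estimate and the explicit form of $G_0$ give
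\[
\|\nabla v\|_{L^2}\le n,\qquad|\nabla v|\le\frac{Cn\ell_m}{{\rm dist}(\x,W')^2},\qquad|{\rm Hess}\,v|\le\frac{Cn\ell_m}{{\rm dist}(\x,W')^3}.
\]
We sum these bounds over the squares $W$ of the whole infinite layer, which accounts for the periodic copies of $W'$.

Suppose first that $m<k$. Since $\nabla v$ is vertical on $y=0$, the Hessian bound shows that $W$ contributes at most $Cn\ell_m\ell_k^2/(\ell_m+|x_W-x_{W'}|)^3$ to $E_k$. The sum over $W$ is at most $Cn\ell_k/\ell_m$. Thus $E_k(v_m)\le CA\ell_k/\ell_m$.

If $m\ge k$, we estimate the two terms in $E_k$ separately. The gradient bound, supplemented by the energy estimate on $W'$ and its neighbors when $m=k$, gives $\sum_W\|\nabla v_m\|_{L^2(W)}\le CA\ell_m/\ell_k$. The other term is $\sum_W|\int\chi_Wg_m|=\int fg_m$, where $f=\sum_W\pm\chi_W$ with suitable signs. The $C^{1/2}$ seminorm of $f$ is at most $C\ell_k^{-1/2}$, so $|\nabla\calH f|\le C(y\ell_k)^{-1/2}$. By (\ref{dual}), this term is at most $CA(\ell_m/\ell_k)^{1/2}$.

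Summing over $m$ gives $E_k(u^*)\le C(A+\phi^2)$. We now use the positivity of $g$. The numbers $g_W=\int\chi_Wg$ are nonnegative and add up to $\int g\le C$. Consequently
\[
\sum_{W\subset S_k}\|\nabla u^*\|_{L^2(W)}\le\sum_Wg_W+E_k(u^*)\le C(1+A).
\]
Together with (\ref{V}), this gives $A\le C\phi(1+A)+Ch$, which proves (\ref{flat}).

We also record the total flux. Averaging (\ref{div}) over $x$ shows that the horizontal mean of $u^*$ is $O(\ell_1)$ at $y=2\ell_1$, and that its derivative just above this height is $\int_0^1g+O(\ell_1)$. For $y>2\ell_1$ the mean solves $U''=U-1$, with $U'(1-h)=0$. Hence
\begin{equation}\label{mass}
\int_0^1g\,dx=\tanh1+O(\ell_1).
\end{equation}

\subsection{The bias produced by one layer}

Let $s$ be a complex trigonometric polynomial of period 2, with $|s|\le1$ and frequencies of modulus at most $2\omega_k/\Lambda$. We show that in configuration $\pm$,
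\begin{equation}\label{bias}
\int s(x)\cos(\omega_kx)\,g\,dx=\pm a\int sg\,dx+O\big(\phi(\phi+\Lambda^{-1})\big),\qquad a=\frac{e^{-2\pi}-e^{-4\pi}}3\,\phi .
\end{equation}

Put $\omega=\omega_k$ and $f=s\cos\omega x$. Then
\[
\calH f=\tfrac12e^{-\omega y}\big[s(x+iy)e^{i\omega x}+s(x-iy)e^{-i\omega x}\big].
\]
Bernstein's inequalities \cite{Zygmund} give $|s^{(l)}(x\pm iy)|\le(2\omega/\Lambda)^le^{2\omega y/\Lambda}$. Thus $|\nabla\calH f|\le C\omega e^{-\omega y/2}$, the second derivatives of $\calH f$ are $O(\omega^2)$, and
\begin{equation}\label{dy}
-\partial_y\calH f=\omega e^{-\omega y}s(x_W)\cos\omega x+O(\omega/\Lambda)\quad\text{on }W\subset S_k .
\end{equation}

We expand $\int fg=\sum_{m\ge0}\int fg_m$. The function $g_0$ is bounded in $C^{1/2}$. By Jackson's theorem \cite{Zygmund}, it lies within $C\omega^{-1/2}$ of a trigonometric polynomial with frequencies below $\omega/2$. Since $f$ is orthogonal to that polynomial, $\int fg_0=O(\ell_1^{1/2})=O(\phi^2)$. By (\ref{dual}) and (\ref{flat}), the layers with $m\ne k$ contribute at most
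\[
C\phi\sum_{m\ne k}\omega\ell_me^{-\omega\ell_m/2}\le C\phi/\Lambda .
\]

For $m=k$, replace $\nabla\calH f$ on each $B_j$ by its value at $\x_j$. This costs $O(\phi h/\ell_k)=O(\phi^2)$. Then use the second formula in (\ref{V}), and replace $\nabla u^*$ on $W$ by $g_W{\bf e}_y/\ell_k$. This costs $O(\phi E_k(u^*))=O(\phi^2)$. Since $|B_j|=\pi h^2/16$, equations (\ref{lam}) and (\ref{dy}) leave a Riemann sum, and we obtain
\[
\int fg_k\,dx=\pm\frac{\pi\phi}6\sum_W\frac{g_Ws(x_W)}{\ell_k}\int_W\omega e^{-\omega y}|\cos\omega x|\,d\x+O\big(\phi(\phi+\Lambda^{-1})\big).
\]
The integral over $W$ equals $(2/\pi)(e^{-2\pi}-e^{-4\pi})\ell_k$. Finally, $\sum_Wg_Ws(x_W)=\int sg+O(1/\Lambda)$, because $g\ge0$ and $|s'|\le2\omega/\Lambda$. This proves (\ref{bias}).

\subsection{Accumulation over the layers}

Set
\[
\beta=\min\Big\{\frac1{\sqrt K},\frac\pi{2aK}\Big\},\qquad T=K\beta a=\min\{a\sqrt K,\pi/2\},
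\]
and introduce the Riesz products
\[
\Pi_k(x)=\prod_{m\le k}(1+i\beta\cos\omega_mx),\qquad Z_k=\int_0^1\Pi_kg\,dx .
\]
These products are even, and $|\Pi_k|\le e^{K\beta^2/2}\le2$. The frequencies of $\Pi_{k-1}$ are at most $2\omega_k/\Lambda$, so (\ref{bias}) gives
\[
Z_k=(1\pm i\beta a)Z_{k-1}+O\big(\beta a(\phi+\Lambda^{-1})\big).
\]
The powers $(1\pm i\beta a)^k$ are bounded for $k\le K$, and $(1\pm i\beta a)^K=e^{\pm iT}+O(aT)$. Using (\ref{mass}) and $T\ge a$, we find
\[
Z_K=e^{\pm iT}\tanh1+O\big(T(\phi+\Lambda^{-1})\big).
\]
Now apply (\ref{transfer}) with $f=1$ and with $f={\rm Im}\,\Pi_K$, whose derivative is $O(1/\ell_K)$. This gives
\[
\sum_jq_j^\pm=\tanh1+O(\phi^2),\qquad\sum_jq_j^\pm\,{\rm Im}\,\Pi_K(x_j)=\pm\sin T\,\tanh1+O\big(T(\phi+\Lambda^{-1})\big).
\]
Since $r_j=2q_j$ for every $j$, subtracting the two configurations yields
\begin{equation}\label{final}
\mathcal V:=\frac{\sum_j|r_j^+-r_j^-|}{\sum_j(r_j^++r_j^-)}\ge e^{-K\beta^2/2}\big[\sin T-CT(\phi+\Lambda^{-1})\big].
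\end{equation}

If $\Lambda$ is a large absolute constant, the right-hand side is at least $T/C$. Alternatively, given $\eta>0$, choose $\Lambda$ and $1/\phi$ larger than a suitable multiple of $1/\eta$, with $\Lambda$ depending only on $\eta$. When $a^2K$ is large we have $T=\pi/2$ and $K\beta^2=\pi^2/(4a^2K)$, so the right-hand side exceeds $1-\eta$. Combining these observations with (\ref{K}) gives our last result.

\begin{theorem}\label{distribution}
Let $\delta\le\delta_0$ and $\epsilon\le\delta^{200}$. In the unit square there are $\delta$-separated twins, with $\rho_j=\epsilon$, $D_j=\gamma_j=1/2$ and $\Psi_j\in\{3,1/(2\epsilon^2)\}$, whose total fluxes are both $\tanh1+O(\delta^4)$ and for which
\[
\mathcal V\ge C^{-1}\min\big\{1,\ \delta^2\sqrt{\log(1/\epsilon)}\big\}.
\]
Moreover, for every $\eta>0$ there are positive constants $\delta_\eta$ and $C_\eta$ with the following property. If $\delta\le\delta_\eta$ and $\delta^4\log(1/\epsilon)\ge C_\eta$, the twins can be chosen so that $\mathcal V\ge1-\eta$.
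\end{theorem}

\noindent(a) The first bound matches (\ref{up2}) until the error is of order one.
\medskip

\noindent(b) The inequality $\mathcal V\ge1-\eta$ says that $\sum_j\min\{r_j^+,r_j^-\}$ is at most $\eta$ times the mean of the two totals. The synapses with $r_j^+>r_j^-$ then hold almost all of the synaptic receptors in one twin, and almost none in the other.
\medskip

\noindent(c) The strong synapses, which hold these receptors, have exactly the same parameters in the two twins. The difference is produced entirely by weak synapses whose own uptake is negligible.

\section{Discussion}

The main conclusion of this paper is that the point-sink reduction has two distinct limits of validity. Consider all $\delta$-separated configurations of synapses of radius $\epsilon$ in the unit square, and let $\delta\to0$ with $\epsilon\le\delta^{200}$. By Theorems \ref{upper} and \ref{single}, the worst relative error in an individual receptor number tends to zero if and only if $\delta^2\ll\nu$. By Theorems \ref{upper} and \ref{distribution}, the worst summed error in the fluxes tends to zero if and only if $\delta^4\ll\nu$. Within these ranges, system (\ref{reduced}) is optimal up to a constant factor among all predictions based on the same data. Any improvement must use further information about the synapses, such as the dipole resistance $\Psi_{j,1}$.

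The second example also exhibits a form of heterosynaptic interaction that is absent from the expansion in powers of $\nu$. By changing the balance between its permeability and its bias, a synapse can redirect receptors among other synapses while its own resistance stays fixed.

Our results have several limitations. They concern circular synapses in steady state, and the examples are carefully designed worst cases. We have not optimized the constants or the exponent 200. Since $\log(1/\epsilon)$ is modest for real synapses, we make no claim that the extreme behavior of Theorem \ref{distribution} occurs in neurons. It remains to determine the error for randomly arranged synapses, and how far the two thresholds move when dipoles are added to the reduced system.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

Here we prove (\ref{est}). Write $R=R_j$ and $\Psi=\Psi_j$. Recall that $\log(R/\rho_j)=L$, $\rho_j^2=4\phi R^2$ and $\rho_j^2L\le\phi$.

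A solution of $f''+f'/\rho=f$ satisfies
\[
f(\rho)=f_*(\rho)+\int_{\rho_j}^\rho t\log(\rho/t)f(t)\,dt,\qquad f_*(\rho)=f(\rho_j)+\rho_jf'(\rho_j)\log(\rho/\rho_j).
\]
The kernel is positive and has integral at most $R^2/4$. If the initial data are nonnegative, it follows that $f_*\le f\le2f_*$ on $[\rho_j,R]$. For general data,
\begin{equation}\label{volt}
|f|\le2\big(|f(\rho_j)|+L|\rho_jf'(\rho_j)|\big).
\end{equation}
In particular, $P(R)\asymp\Psi+L$ and $Q(R)-1\asymp R^2$, while $RP'(R)-1=\int_{\rho_j}^RtP\,dt\asymp R^2(\Psi+L)$. This proves (\ref{est}a).

The series for $K_0$ shows that
\[
\widetilde P(\rho)=[\Psi+\log(\rho/\rho_j)]I_0(\rho)+O(\rho^2),
\]
where the remainder is a fixed power series in $\rho^2$. The initial data $f(\rho_j)$ and $\rho_jf'(\rho_j)$ of $f=\widetilde P-P$ are therefore $O(\rho_j^2(1+\Psi))$. Those of $\widetilde Q-Q$ are $O(\rho_j^2)$. By (\ref{volt}),
\[
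|\widetilde P-P|\le C\phi(1+\Psi),\qquad|\widetilde Q-Q|\le C\phi R^2L .
\]
Integrating the differential equation then gives $R|\widetilde P'(R)-P'(R)|\le C\phi R^2(1+\Psi)$. Substitution into (\ref{cbe}) proves (\ref{est}b).

For $n\ge1$, put $F_n^*(\rho)=-\rho K_n'(\rho)/K_n(\rho)$. The recurrence relations give $F_n=n+\rho I_{n+1}/I_n$ and $F_n^*=n+\rho K_{n-1}/K_n$. Both therefore lie in $[n,n+\rho]$, and the series for $I_n$ gives the first part of (\ref{est}c). The solution satisfying (\ref{robin}) is proportional to
\[
\frac{I_n(\rho)}{I_n(\rho_j)}+t_n\frac{K_n(\rho)}{K_n(\rho_j)},\qquad t_n=\frac{\Psi_{j,n}F_n(\rho_j)-1}{1+\Psi_{j,n}F_n^*(\rho_j)},\qquad|t_n|\le2 .
\]
Taking its logarithmic derivative at $R$ gives
\[
\lambda_{j,n}-F_n(R)=-[F_n(R)+F_n^*(R)]\frac{t_nT_n}{1+t_nT_n},\qquad T_n=\exp\Big(-\int_{\rho_j}^R(F_n+F_n^*)\frac{d\rho}\rho\Big).
\]
Finally, $T_n\le(4\phi)^n$, $T_1=4\phi(1+O(R))$ and $t_1=(\Psi_{j,1}-1)/(\Psi_{j,1}+1)+O(\rho_j)$. These give the rest of (\ref{est}c) and (\ref{est}d).

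\end{document}
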